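# GEOMETRIC COLLAPSE OF DECOUPLED ANNEALING WITH THE EXACT CONDITIONAL COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decoupled annealing posterior sampling (DAPS) alternates between adding noise and sampling a likelihood-weighted Gaussian approximation of the denoising distribution. The A²PS paper gives this Gaussian its exact mean and covariance and finds that a terminal error remains. We ask what slower annealing does to that error. On a connected manifold, the error vanishes. On a disconnected support, it can become total. Under a condition on the support alone, the output converges to the posterior restricted to one component, however small its weight and however poorly it fits the measurement. In particular, one distant outlier captures the sampler from any compactly supported prior that is not a point mass. On a large random training set on a sphere, the sampler returns the most isolated point. For finite priors on the line, and for the isotropic variant in every dimension, we determine the exact polynomial rate of collapse.

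## 1 INTRODUCTION

In a Bayesian inverse problem, a signal with prior $P$ is observed through a measurement $y$, and the target is

$$P_y(dz)\propto L(z)P(dz),\qquad L(z)=\exp\Big(-\tfrac12\|A(z)-y\|^2_{\Sigma_y^{-1}}\Big).\tag{1}$$

DAPS (Zhang et al., 2025) approaches $P_y$ through decreasing noise levels. At each level it adds fresh noise to the current sample and draws a new clean sample given the noisy one and $y$. An exact draw would preserve $P_y$. In practice, the denoising distribution is replaced by a Gaussian of heuristic variance.

The A²PS paper (Anonymous, 2027, Section 5.1) removes this heuristic to obtain a stronger baseline. It runs DAPS with the exact conditional mean and covariance, and also with the isotropic matrix of the same trace. Its Theorem 3.1 shows that the moment-matched Gaussian is accurate at small noise wherever the prior has a smooth positive density. Nevertheless, both variants miss the posterior in its two-dimensional experiment.

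One might expect more steps to help, since they give the sampler more time at small noise. We therefore ask: *what does DAPS with exact moments converge to as the number of steps $N$ grows?*

The answer depends on rare visits to points that are equidistant from different parts of the support. At such a point the denoising distribution is split, say between $p$ and $q$. The matching Gaussian then has variance of order one and throws the sample along the whole line through $p$ and $q$, possibly into a third mode. No reverse move balances this throw, so mass accumulates where throws are hardest to trigger. For a prior on $\{0,1,3\}$, with any positive weights and any measurement, the output misses a small neighborhood of $3$ with probability $N^{-3+o(1)}$.

We make three contributions:

- We prove a lower bound on the probability of long moves that holds for every compactly supported prior. Its exponent depends only on the support.
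- We give a geometric criterion for collapse onto a smooth component, and we identify the limit law.
- We verify the criterion for outliers, finite priors and random training sets, and obtain a sharp rate in the finite case.

## 2 PRELIMINARIES

**Conditional moments.** The prior $P$ has compact support $K\subset\mathbb R^d$ with at least two points. The operator $A$ is smooth and may be nonlinear. After rescaling, a Gaussian diffusion or flow path has the form $X+\rho\xi$, with $X\sim P$ and $\xi$ standard normal. Here $\rho$ is the effective noise scale $\rho_t$ of the A²PS paper.

Let $\pi_{\rho,x}$ be the law of $X$ given $X+\rho\xi=x$. Its mean and covariance are

$$\mu_\rho=\nabla\psi_\rho,\qquad \Sigma_\rho=\rho^2\nabla^2\psi_\rho,\qquad \psi_\rho(x)=\rho^2\log\int e^{(x\cdot z-|z|^2/2)/\rho^2}P(dz).\tag{2}$$

The functions $\psi_\rho$ are uniformly Lipschitz. As $\rho\to0$ they converge pointwise, and hence locally uniformly, to

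$$\psi(x)=\max_{z\in K}\big(x\cdot z-\tfrac12|z|^2\big)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,K)^2.$$

**Decoupled annealing.** The *full* variant uses $\mathsf T(\Sigma)=\Sigma$. The *isotropic* variant uses $\mathsf T(\Sigma)=\operatorname{Tr}(\Sigma)I/d$, evaluated at the current state. Define the surrogate

$$G_{\rho,x}(dz)\propto L(z)\,\mathcal N\big(\mu_\rho(x),\mathsf T(\Sigma_\rho(x))\big)(dz).$$

From an arbitrary $z_0$, the sampler runs

$$x_k=z_{k-1}+\rho_k\xi_k,\qquad z_k\sim G_{\rho_k,x_k},\qquad k=1,\dots,N,\tag{3}$$

and returns $z_N$. The moments are exact and $G$ is sampled exactly.

We take $\rho_k=\varrho(1-k/(N+1))$, where $\varrho$ is positive and increasing and $\varrho(s)\sim c\,s^\beta$ as $s\to0$ for some $c,\beta>0$. This covers uniform time grids for rectified flow and polynomial noise schedules that decrease to zero.

**Medial axis.** Let $\Pi(x)$ be the set of points of $K$ nearest to $x$. The *medial axis* is the set of $x$ for which $\Pi(x)$ has more than one point.

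A *smooth component* is a set $M\subset K$ such that:

- $M$ is at positive distance from $K\setminus M$;
- $M$ is a single point or a compact connected smooth submanifold without boundary;
- $P$ has a smooth positive density $f$ on $M$.

The *clearance* $\tau$ of $M$ is its distance to the medial axis. Nothing is assumed about $P$ on $K\setminus M$.

## 3 THE SLOW-ANNEALING LIMIT

We compare the cost of reaching a smooth component with the cost of leaving it. The proofs are in Appendices A–D.

### 3.1 MOVES OF THE GAUSSIAN SURROGATE

By Equation (2), curvature of $\psi$ should produce variance in the surrogate. Call $(a,m,H)$, with $H\succeq0$, a *jet* if

$$\psi(a+w)\ge\psi(a)+m\cdot w+\tfrac12w^\top Hw-o(|w|^2)\qquad(w\to0).$$

Define the cost of a move from $u$ to $u'$ by

$$c(u,u')=\inf\big\{|a-u|^2+\zeta^\top\mathsf T(H)\zeta:\ (a,m,H)\text{ is a jet},\ u'=m+\mathsf T(H)\zeta\big\}.\tag{4}$$

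The first term pays for the noise to carry $u$ to $a$. The second pays for the surrogate to produce $u'$.

**Proposition 3.1.** *Suppose $c(u,u')<\infty$. For every neighborhood $U'$ of $u'$ and every $\epsilon>0$, there is a neighborhood $U$ of $u$ such that, for all small enough $\rho_k$,*

$$\inf_{z\in U}\Pr(z_k\in U'\mid z_{k-1}=z)\ge\exp\Big(-\frac{c(u,u')+\epsilon}{2\rho_k^2}\Big).$$

*Moreover, for all $u,a\in\mathbb R^d$,*

$$c(u,u')\le|a-u|^2\quad\text{for every }u'\text{ in the affine hull of }\Pi(a).\tag{5}$$

*In the isotropic variant, if $a$ is on the medial axis, this bound holds for every $u'\in\mathbb R^d$.*

Thus, once the noise has reached the medial axis, the length of the throw costs nothing on the exponential scale.

### 3.2 COLLAPSE ONTO ONE COMPONENT

Define the *access radius* $\theta$ of a smooth component $M$ by

$$\theta^2=\sup_{u\in K}\ \inf\Big\{\sum_{i=1}^{J}c(u_{i-1},u_i):\ J\ge0,\ u_0=u,\ u_J\in M\Big\}.$$

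For each variant, $\theta$ and $\tau$ depend only on the sets $K$ and $M$.

**Theorem 3.2.** *Let $M$ be a smooth component with $\theta<\tau$. In the isotropic variant, assume that $M$ is a point. Then, for every measurement,*

$$\operatorname{Law}(z_N)\longrightarrow P_y(\,\cdot\mid M)\quad\text{weakly as }N\to\infty.$$

*For every $\epsilon>0$ and every $\gamma<\tau^2/\theta^2-1$ (every $\gamma$ if $\theta=0$),*

$$\Pr\big(\operatorname{dist}(z_N,M)>\epsilon\big)=O(N^{-\gamma}).$$

If $K=M$, then $\theta=0$ and the full variant converges to the true posterior. Otherwise the limit has total variation error $1-P_y(M)$. The prior density and the measurement shape the law within $M$, but they play no part in selecting $M$.

### 3.3 PRIORS ON WHICH COLLAPSE OCCURS

The first application allows an arbitrary prior for the bulk of the data.

**Corollary 3.3 (One outlier).** *Let $P_0$ have compact support $K_0$, and let $e$ be a unit vector with $e\cdot z$ nonconstant on $K_0$. There is $R_0=R_0(K_0,e)$ with the following property. For every $R\ge R_0$, every $w\in(0,1)$ and every measurement, both variants run on*

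$$P=(1-w)P_0+w\,\delta_{Re}$$

*satisfy $z_N\to Re$ in probability.*

Finite priors describe models that have memorized their training data. The clearance of an atom is half the distance to its nearest neighbor. Label the atoms $p_1,p_2,\dots$ so that their clearances satisfy $\tau_1\ge\tau_2\ge\cdots$.

**Corollary 3.4 (Sharp rate).** *Let $K$ be finite with $\tau_1>\tau_2$. Use the isotropic variant in any dimension, or the full variant with $d=1$. For all positive weights, every measurement and every $\epsilon\in(0,\tau_1)$,*

$$\Pr(|z_N-p_1|>\epsilon)=N^{-(\tau_1^2/\tau_2^2-1)+o(1)}.$$

With the full covariance and $d\ge2$, the throws in Equation (5) are confined to affine subspaces. These still suffice for typical normalized data.

**Corollary 3.5 (Random training sets).** *Fix $d\ge2$, and let $K$ be a uniform Poisson sample of mean size $n$ on the unit sphere of $\mathbb R^d$. With probability tending to one as $n\to\infty$, the set $K$ has a unique most isolated point $p_1$, and $\theta<\tau$ holds for $M=\{p_1\}$ in the full variant. For every such $K$, all positive weights and every measurement, $z_N\to p_1$ in probability.*

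## 4 ADDITIONAL RELATED WORK

**Gaussian denoising approximations.** Without a measurement and at a fixed noise level, Equation (3) is the moment-matching Gibbs sampler of Zhang et al. (2023). Boys et al. (2024) and Rozet et al. (2024) use the same Gaussian for guidance. Geyfman et al. (2026) show that Gaussian likelihood estimates can be biased, and Porteous et al. (2026) give a Feynman–Kac formula for the bias of DPS.

Two observations are especially close to ours. Burns and Fridovich-Keil (2026) find that second-moment approximations spread too widely on multimodal priors. Kocabas et al. (2026) describe premature mode selection in the original DAPS. We are not aware of an earlier theorem on the slow-annealing limit of the moment-matched chain, or on selection of a mode by the support alone.

**Small-noise analysis.** Comparing entry and exit costs is standard in the theory of Freidlin and Wentzell (2012). The condition $\theta<\tau$ is an analogue of the radius–coradius criterion of Ellison (2000). Jets, and the touching argument in Appendix B, come from viscosity solutions (Crandall et al., 1992). Laplace estimates like Lemma A.1 appear in Kharitenko et al. (2025). Our contribution is to derive the entry and exit bounds for this sampler and their consequences.

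## 5 EXAMPLES AND DISCUSSION

We consider three questions: whether the exact covariance is responsible, whether atoms are needed, and whether smoothing the prior helps.

**Exact and fixed variance.** For $K=\{0,1,3\}$, the clearances are $\frac12,\frac12,1$. By Corollary 3.4, the output misses $3$ with probability $N^{-3+o(1)}$. If the exact variance is replaced by the crude value $\rho^2$, this probability is $N^{-o(1)}$ (Appendix D.4). In this example, the exact covariance causes the polynomial collapse.

**Components of equal dimension.** Let $K$ consist of the boundary spheres of balls with radii $R_1>R_2\ge\cdots$, where the balls are more than $2R_1$ apart and $d\ge2$. Give each sphere a smooth positive density. The largest sphere has $\tau=R_1$. At the center of any other ball, the nearest points affinely span $\mathbb R^d$, so Equation (5) gives $\theta\le R_2$. The full variant therefore converges to the posterior restricted to the largest sphere.

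**Smooth positive priors.** Replace $P$ by $P*\mathcal N(0,s^2I)$ and put $\tilde\rho^2=\rho^2+s^2$. The conditional moments become

$$\frac{s^2x+\rho^2\mu_{\tilde\rho}(x)}{\tilde\rho^2},\qquad \frac{s^2\rho^2}{\tilde\rho^2}I+\frac{\rho^4}{\tilde\rho^4}\Sigma_{\tilde\rho}(x).$$

They converge locally uniformly to the original moments as $s\to0$. Hence the output law converges weakly for each fixed $N$, and so does the posterior.

Apply this to $\{0,1,3\}$ with a small weight on $3$. For every $\epsilon>0$ there is $N_0$ such that, for every $N_1$, some mixture of three Gaussians has total variation error above $1-\epsilon$ for all $N_0\le N\le N_1$. Such a mixture satisfies the regularity assumptions of the A²PS paper.

**Limitations.** The condition $\theta<\tau$ is sufficient, and we do not claim that it is necessary. The weights, likelihood and dimension enter the constants and can delay collapse to very large $N$. We report no experiments and do not claim to explain the size of the error in the A²PS figures. Our results concern that paper's DAPS baselines, not its Langevin sampler.

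## 6 CONCLUSION

With exact conditional moments, slow decoupled annealing recovers the posterior on a connected smooth manifold. Across components, rare Gaussian throws from the medial axis can move all the mass to a component selected by the geometry of the support. Accuracy of the Gaussian approximation at typical states therefore does not control mode weights. Constructing a two-moment decoupled sampler that preserves these weights remains open.

## A BASIC ESTIMATES

Positive constants $c,C$ may change from line to line. They never depend on $N$ or on the noise level.

### A.1 THE SURROGATE AND THE SCHEDULE

Let $D=\operatorname{diam}K$ and $\mathcal N_{\rho,x}=\mathcal N(\mu_\rho(x),\mathsf T(\Sigma_\rho(x)))$. Its mean lies in $\operatorname{conv}K$ and its covariance is at most $D^2I$. Since $L$ is continuous and $0<L\le1$, the normalizer of $G_{\rho,x}$ lies in $[c,1]$. Hence there is a closed ball $B_0$ such that, for all $\rho$ and $x$,

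$$L\,\mathcal N_{\rho,x}\le G_{\rho,x}\le C\,\mathcal N_{\rho,x},\qquad G_{\rho,x}(B_0)\ge\tfrac12.\tag{6}$$

For fixed $\alpha\in(0,1)$ and small $r$, at least $cNr^{1/\beta}-1$ consecutive levels $\rho_k$ lie in $[\alpha r,r]$. This number is $N^{1-o(1)}$ whenever $r\ge1/\log N$.

### A.2 THE TUBE AROUND A SMOOTH COMPONENT

Write $h(x)=\operatorname{dist}(x,M)$. On the connected set $\{h<\tau\}$, the map $\Pi$ is single-valued and therefore continuous. Its image is connected and contains $M$, so it equals $M$. In particular, $M$ has reach at least $\tau$.

A submanifold of reach at least $\tau$ has second fundamental form of norm at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1). Its unit-speed geodesics thus have acceleration at most $1/\tau$. Taylor's formula along a geodesic gives

$$h(p+v)\le|p+v-\exp_pv|\le\frac{|v|^2}{2\tau},\qquad p\in M,\ v\in T_pM.\tag{7}$$

**Lemma A.1.** *Fix $b<\tau$. The following hold as $\rho\to0$, uniformly over $h(x)\le b$, with $p=\Pi(x)$.*

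1. *$\int|z-p|^3\,d\pi_{\rho,x}=O(\rho^3)$. In particular, $\mu_\rho(x)=p+O(\rho)$.*
2. *$\Sigma_\rho(x)=\rho^2(B_x+o(1))$, where $0\preceq B_x\preceq\frac{\tau}{\tau-h(x)}\operatorname{Proj}_{T_pM}$.*
3. *For smooth $g$,*
$$\frac{\int gL\,d\pi_{\rho,x}}{\int L\,d\pi_{\rho,x}}=g(p)+\rho^2\mathcal Dg(x)+O(\rho^3).$$
*The function $\mathcal Dg$ is smooth, and on $M$ it equals $\frac12\Delta_Mg+\nabla_M\log(fL)\cdot\nabla_Mg$.*

*Proof.* The phase $q\mapsto\frac12|x-q|^2$ has its unique minimum over $K$ at $p$. By compactness, points outside any fixed neighborhood of $p$ have total conditional mass $O(e^{-c/\rho^2})$, uniformly in $x$. This settles the case where $M$ is a point.

Otherwise, along a unit-speed geodesic $\eta$ from $p$, the second derivative of the phase at $p$ is

$$1-(x-p)\cdot\eta''(0)\ge1-h(x)/\tau.$$

The minimum is therefore uniformly nondegenerate, and Laplace's method applies uniformly in $x$. Substitute $q=\exp_p(\rho v)$. The density of $v$ has uniform Gaussian tails and converges to a centered Gaussian whose covariance $B_x$ is the inverse Hessian of the phase. This proves parts 1 and 2.

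Taylor expansion in $\rho$ gives part 3, with coefficients smooth in $x$. The term of order $\rho$ vanishes by parity. For $x=p$, in normal coordinates $w$, the phase is $\frac12|w|^2+O(|w|^4)$ and the volume element is $1+O(|w|^2)$. Under the weight $fL$, the vector $w$ then has mean $\rho^2\nabla_M\log(fL)+O(\rho^3)$ and second moment $\rho^2I+O(\rho^3)$. This identifies $\mathcal Dg$ on $M$. □

When $M$ is a point, part 2 also holds for the isotropic covariance, with $B_x=0$.

## B PROOF OF PROPOSITION 3.1

Choose a jet $(a,m,H)$ and a vector $\zeta$ that attain Equation (4) to within $\epsilon/2$. Put $\bar H=\mathsf T(H)$, $v=\bar H\zeta$ and $q=\zeta^\top\bar H\zeta$, so that $u'=m+v$. Choose $s>0$ with $B(u',3s)\subset U'$, and choose $\eta>0$ with $2\eta q<s^2$.

**A ball on which the covariance is large.** On a small closed ball around $a$, the function

$$\psi(x)-m\cdot(x-a)-\tfrac12(x-a)^\top(H-\eta I)(x-a)$$

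has a strict minimum at $a$. Replace $\psi$ by $\psi_\rho$ and let $x_\rho$ be a minimizer. Uniform convergence gives $x_\rho\to a$, so $x_\rho$ is eventually interior. The first- and second-order conditions, together with Equation (2), yield

$$\mu_\rho(x_\rho)\to m,\qquad \Sigma_\rho(x_\rho)\succeq\rho^2(H-\eta I).$$

Let $|x-x_\rho|\le\rho^3$. Then $\pi_{\rho,x}\ge e^{-D\rho}\pi_{\rho,x_\rho}$. A variance is the minimum of the mean squared distance to a constant, so $\Sigma_\rho(x)\succeq e^{-D\rho}\Sigma_\rho(x_\rho)$. Also, $\mu_\rho$ is $D^2/\rho^2$-Lipschitz. The linear map $\mathsf T$ preserves order and fixes $I$. For small $\rho$, every such $x$ therefore satisfies

$$|\mu_\rho(x)-m|<s,\qquad S:=\rho^{-2}\mathsf T(\Sigma_\rho(x))\succeq\bar H-2\eta I.$$

**The surrogate step.** Set $\omega=(S+2\eta I)^{-1}v$. Then $\omega\cdot v\ge\omega^\top\bar H\omega$. Cauchy–Schwarz gives $(\omega\cdot v)^2\le q\,\omega^\top\bar H\omega$, and hence $\omega\cdot v\le q$. Since $\omega\cdot v=\omega^\top S\omega+2\eta|\omega|^2$, we obtain

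$$\omega^\top S\omega\le q,\qquad |S\omega-v|=2\eta|\omega|\le\sqrt{2\eta q}<s.$$

The Gaussian shift formula and the symmetry of $B(0,s)$ give

$$\mathcal N(0,\rho^2S)\big(B(S\omega,s)\big)\ge e^{-\omega^\top S\omega/2\rho^2}\,\mathcal N(0,\rho^2S)\big(B(0,s)\big)\ge c\,e^{-q/2\rho^2}.$$

The last inequality uses $\rho^2S\preceq D^2I$. The ball $B(\mu_\rho(x)+S\omega,s)$ lies in $B(u',3s)$, where $L$ is bounded below. Equation (6) now gives $G_{\rho,x}(U')\ge c\,e^{-q/2\rho^2}$.

**The noise step.** The point $z+\rho\xi$ lands in $B(x_\rho,\rho^3)$ with probability at least

$$c\rho^{2d}\exp\big(-(|z-x_\rho|+\rho^3)^2/2\rho^2\big).$$

Multiplying the two bounds proves the first claim, for $z$ close enough to $u$ and $\rho$ small.

**Proof of Equation (5).** Let $m$ lie in the relative interior of $\operatorname{conv}\Pi(a)$, and let $V=\operatorname{span}(\Pi(a)-m)$. Then

$$\psi(a+w)-\psi(a)\ge\max_{p\in\Pi(a)}p\cdot w\ge m\cdot w+c\,|\operatorname{Proj}_Vw|.$$

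Thus $(a,m,\Lambda\operatorname{Proj}_V)$ is a jet for every $\Lambda>0$. For $u'\in m+V$ it gives the cost $|a-u|^2+|u'-m|^2/\Lambda$. Let $\Lambda\to\infty$. In the isotropic variant with $V\ne\{0\}$, the matrix $\mathsf T(\operatorname{Proj}_V)$ is a positive multiple of $I$, so the argument applies to every $u'$. □

## C PROOF OF THEOREM 3.2

Lemmas C.1 and C.2 do not use the hypothesis $\theta<\tau$.

### C.1 ENTERING THE COMPONENT

**Lemma C.1.** *For every $\epsilon>0$ there are $J$ and $r_0$ with the following property. From any state, if the next $J$ noise levels lie in $[r,r_0]$, then one of the next $J$ points $x_k$ satisfies $h(x_k)^2\le\epsilon$ with probability at least $e^{-(\theta^2+\epsilon)/2r^2}$.*

*Proof.* By Equation (5) with $a=u$, any $u\in\mathbb R^d$ moves to a point of $K$ at zero cost. It therefore has a finite chain to $M$ of total cost below $\theta^2+\epsilon/4$.

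Apply Proposition 3.1 backward along this chain, starting from the neighborhood $\{h<\sqrt\epsilon/2\}$ of its endpoint. This gives a neighborhood of $u$ from which $z_k$ reaches that set, in a fixed number of steps, with probability at least $e^{-(\theta^2+\epsilon/2)/2r^2}$. Finitely many of these neighborhoods cover $B_0$.

One initial step enters $B_0$ with probability at least $1/2$. One final noise increment has length below $\sqrt\epsilon/2$ with probability at least $1/2$. For small $r_0$, the factor $1/4$ is absorbed in the exponent. □

### C.2 LEAVING THE COMPONENT

On a curved component, the surrogate can leave along tangent planes, and its variance can grow with the distance from $M$. The next lemma shows that escape still costs $\tau^2$.

**Lemma C.2.** *Fix $b<\tau$ and $0<\epsilon<b^2$. For small $r$, if $\rho_i\le r$ and $h(x_i)^2\le\epsilon$, then*

$$\Pr\big(h(x_k)>b\text{ for some }i\le k\le N\mid x_i\big)\le2N\,e^{-(b^2-\epsilon)/2r^2}.$$

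*Proof.* Put $\delta=\tau-b$. Consider one step from a point $x$ with $h=h(x)\le b$, using levels $\rho,\rho'\le r$. By Equation (6), at the price of a constant factor we may compute with

$$x'=\mu_\rho(x)+\mathsf T(\Sigma_\rho(x))^{1/2}\xi'+\rho'\xi,$$

where $\xi,\xi'$ are independent standard normal vectors. Write $a_1=r|\xi'|$, $a_2=r|\xi|$ and $u=\min(h(x'),b)$. All $o(1)$ terms below are deterministic and uniform as $r\to0$.

Suppose $a_1\le b$. By Lemma A.1, $x'$ is within $a_2+o(1)$ of $p+v$, where $p=\Pi(x)$ and

$$v=\rho B_x^{1/2}\xi'\in T_pM,\qquad |v|^2\le\frac{\tau a_1^2}{\tau-h}.$$

Equation (7) gives

$$u\le\frac{a_1^2}{2(\tau-h)}+a_2+o(1).$$

Multiply by $2s$, where $s=\min(u,\tau-h)$, and use $2sa_2\le s^2+a_2^2$. This yields

$$u^2-(u-s)^2=2su-s^2\le a_1^2+a_2^2+o(1).$$

Now $u-s=(u+h-\tau)_+\le(h-\delta)_+$. Since also $u\le b$,

$$u^2\le\min(a_1^2+a_2^2,\,b^2)+(h-\delta)_+^2+o(1).\tag{8}$$

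This inequality is trivial when $a_1>b$.

Define $W(x)=\exp(\min(h(x),b)^2/2r^2)$. The variable $(a_1^2+a_2^2)/r^2$ is $\chi^2_{2d}$, and direct integration gives

$$\mathbb E\exp\big(\tfrac12\min(\chi^2_{2d},b^2/r^2)\big)\le Cr^{-2d}.$$

For $h\ge\delta$ we have $(h-\delta)^2\le h^2-\delta^2$. Treating $h\ge\delta$ and $h<\delta$ separately, Equation (8) gives, for small $r$,

$$\mathbb E[W(x')\mid x]\le\exp\Big(\frac{(h-\delta)_+^2+o(1)}{2r^2}\Big)\le\tfrac12W(x)+e^{\epsilon/2r^2}.$$

Let $T$ be the first $k\ge i$ with $h(x_k)>b$. Induction on $k$ gives $\mathbb E[W(x_k)\mathbf 1_{T\ge k}]\le2e^{\epsilon/2r^2}$. On $\{T=k\}$ we have $W(x_k)=e^{b^2/2r^2}$. Summing the resulting bounds on $\Pr(T=k)$ completes the proof. □

### C.3 THE RATE OF COLLAPSE

Choose $\theta<\vartheta<b<\tau$. Choose $\alpha<1$ and a small $\epsilon_1>0$ such that $\theta^2+\epsilon_1<\alpha^2\vartheta^2$. Set

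$$r^2=\frac{\vartheta^2}{2\log N}.\tag{9}$$

The levels in $[\alpha r,r]$ contain $N^{1-o(1)}$ disjoint blocks of length $J$. By Lemma C.1, each block reaches $\{h^2\le\epsilon_1\}$ with conditional probability at least $N^{-(\theta^2+\epsilon_1)/(\alpha^2\vartheta^2)}$. The probability that all blocks fail is therefore at most $e^{-N^c}$.

After the first success, Lemma C.2 bounds the probability of ever leaving $\{h\le b\}$ by

$$2N^{1-(b^2-\epsilon_1)/\vartheta^2}.\tag{10}$$

Let $k_0$ be the first index with $\rho_{k_0}\le1/\log N$. For large $N$ it comes after all the blocks. Fix $0<\epsilon<b/2$. If $h(x_k)\le b$, then Lemma A.1 and Equation (6) show that $z_k$ and $x_{k+1}$ lie within $\epsilon$ of $M$, except with probability $Ce^{-c/\rho_k^2}$. Hence, whenever $h(x_{k_0})\le b$,

$$\Pr\big(h(z_k)>\epsilon\text{ for some }k\ge k_0\mid x_{k_0}\big)\le\delta_N:=CNe^{-c\log^2N}.\tag{11}$$

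The quantity $\delta_N$ decays faster than any power of $N$. Taking $\vartheta$ near $\theta$, $b$ near $\tau$ and $\epsilon_1$ small in Equation (10) gives the stated rate.

### C.4 THE LAW WITHIN THE COMPONENT

Nothing remains to prove if $M$ is a point, so consider the full variant with $\dim M\ge1$. The operator

$$\mathcal L=\Delta_M+\nabla_M\log(fL)\cdot\nabla_M$$

is elliptic and self-adjoint for $P_y(\cdot\mid M)$. Its eigenfunctions span a dense subspace of $C(M)$. Since $M$ is connected, its kernel consists of the constants.

Let $\mathcal Lg=-\lambda g$ with $\lambda>0$, and choose $\bar g\in C_c^\infty(\mathbb R^d)$ equal to $g\circ\Pi$ on $\{h\le b\}$. It suffices to show that $\mathbb E\bar g(z_N)\to0$.

For $h(x)\le b$, the measures $\pi_{\rho,x}$ and $\mathcal N_{\rho,x}$ have the same first two moments, and their third absolute central moments are $O(\rho^3)$. The functions $L$ and $\bar gL$ are smooth and bounded, so their second-order Taylor remainders at $\mu_\rho(x)$ are at most $C|z-\mu_\rho(x)|^3$. Their integrals under the two measures therefore differ by $O(\rho^3)$. Lemma A.1 gives

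$$\int\bar g\,dG_{\rho,x}=\bar g(x)+\rho^2\mathcal D\bar g(x)+O(\rho^3).$$

Average over $x=z+\rho\xi$ with $h(z)\le b/2$. The event $h(x)>b$ has exponentially small probability, and the averaging adds $\frac12\rho^2\Delta\bar g(z)+O(\rho^3)$. Since $\bar g$ is constant along normal segments, $\Delta\bar g=\Delta_Mg$ on $M$. Thus $\frac12\Delta\bar g+\mathcal D\bar g=\mathcal Lg$ on $M$, and

$$\mathbb E[\bar g(z_k)\mid z_{k-1}=z]=(1-\lambda\rho_k^2)\bar g(z)+O\big(\rho_k^2(h(z)+\rho_k)\big).$$

Condition on $x_{k_0}$ with $h(x_{k_0})\le b$, an event whose probability tends to one. Write $m_k$ for the conditional mean of $\bar g(z_k)$. By Equation (11), for $k>k_0$ and large $N$,

$$|m_k|\le(1-\lambda\rho_k^2)|m_{k-1}|+C\epsilon\rho_k^2+C\delta_N,$$

where $C$ does not depend on $\epsilon$. Iteration gives

$$|m_N|\le C\exp\Big(-\lambda\sum_{k>k_0}\rho_k^2\Big)+\frac{C\epsilon}{\lambda}+CN\delta_N.$$

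The sum is $N^{1-o(1)}$ by Appendix A.1. Let $N\to\infty$ and then $\epsilon\to0$. □

## D PROOFS OF THE APPLICATIONS

### D.1 PROOF OF COROLLARY 3.3

Let $\psi_0$ be the function $\psi$ for $K_0$. Take $m_0$ in the relative interior of $\operatorname{conv}K_0$, and put $V=\operatorname{span}(K_0-m_0)$. The function $\psi_0(x)-m_0\cdot x$ depends only on $\operatorname{Proj}_Vx$ and is at least $c_0|\operatorname{Proj}_Vx|-C$ for some $c_0>0$. Consequently $\psi_0-F$ attains its minimum at some point $a$, where

$$F(x)=m_0\cdot x+\tfrac{c_0}{2}\sqrt{1+|\operatorname{Proj}_Vx|^2}.$$

Thus $(a,m,H)=(a,\nabla F(a),\nabla^2F(a))$ is a jet of $\psi_0$, and $H$ is positive definite on $V$. For large $R$ we have $\psi=\psi_0$ near $a$, so it is also a jet of $\psi$. Since $\operatorname{Proj}_Ve\ne0$, the number $\kappa=e^\top\mathsf T(H)e$ is positive.

Put

$$s=\frac{R}{2+\kappa},\qquad u_1=m+s\mathsf T(H)e,\qquad a'=u_1+se.$$

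Every $u\in K_0$ satisfies $c(u,u_1)\le\kappa s^2+O(1)$. Moreover,

$$a'\cdot Re-\tfrac12R^2=\Big(\frac{1+\kappa}{2+\kappa}-\frac12\Big)R^2+O(R),\qquad \psi_0(a')=O(R).$$

Hence $\Pi(a')=\{Re\}$ for large $R$, and Equation (5) gives $c(u_1,Re)\le s^2$. Therefore

$$\theta^2\le\frac{1+\kappa}{(2+\kappa)^2}R^2+O(1),\qquad \tau^2=\tfrac14\operatorname{dist}(Re,K_0)^2=\tfrac14R^2+O(R).$$

Since $4(1+\kappa)<(2+\kappa)^2$, we have $\theta<\tau$ for large $R$. The threshold depends only on $K_0$ and $e$. Theorem 3.2 completes the proof. □

### D.2 PROOF OF COROLLARY 3.4

The midpoint between $p_i$ and a nearest neighbor lies on the medial axis, at distance $\tau_i$ from $p_i$. In either stated case, Proposition 3.1 gives $c(p_i,u')\le\tau_i^2$ for every $u'\in\mathbb R^d$. The access radius of $p_1$ is thus at most $\tau_2$, and Theorem 3.2 gives the upper bound.

For the lower bound take $M=\{p_2\}$, whose access radius is at most $\tau_1$. Choose $\vartheta<b<\tau_2$, $\alpha<1$ and $\epsilon_1<b^2-\vartheta^2$, and define $r$ by Equation (9). By Lemma C.1, each of the $B=N^{1-o(1)}$ blocks in $[\alpha r,r]$ reaches $\{h^2\le\epsilon_1\}$ with conditional probability at least

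$$q=N^{-(\tau_1^2+\epsilon_1)/(\alpha^2\vartheta^2)}.$$

Some block succeeds with probability at least $1-(1-q)^B\ge\frac12\min(1,Bq)$. After the first success, Equations (10) and (11) show that $z_N$ lies within $\tau_1$ of $p_2$ with probability $1-o(1)$. In that case $|z_N-p_1|>\epsilon$. Let $\vartheta\uparrow\tau_2$, $\alpha\uparrow1$ and $\epsilon_1\downarrow0$. □

### D.3 PROOF OF COROLLARY 3.5

In this proof constants depend only on $d$, and "with high probability" refers to $n\to\infty$. Put

$$j=d-1,\qquad \ell=n^{-1/j},\qquad \Lambda=\log n,\qquad \epsilon=\ell\Lambda^{-2j-7}.$$

**The two largest clearances are separated.** Let $\Phi(s)$ be the expected number of points in a cap of Euclidean radius $s$. For $s\le1$ we have $\Phi(s)\asymp ns^j$ and $\Phi'(s)\asymp ns^{j-1}$. For $p\in K$, let $v(p)$ be the value of $\Phi$ at the nearest-neighbor distance of $p$. Conditionally on a point at $p$, the variable $v(p)$ has the standard exponential density on $[0,n)$. The Mecke formula then gives $\max v\le2\Lambda$ with high probability.

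Set $v_0=\Lambda-(j+2)\log\Lambda$. There are $cn/\Lambda$ disjoint caps of radius $\Phi^{-1}(v_0)+\ell/\Lambda$, each with expected count at most $v_0+C$. With probability at least $c\Lambda^{-j}e^{-v_0}=c\Lambda^2/n$, such a cap contains exactly one point, lying within $\ell/\Lambda$ of its center. These events are independent, so $\max v\ge v_0$ with high probability.

Let $\delta=\Lambda^{-2j-5}$. We count pairs of distinct points with

$$v_0-1\le v(q)\le v(p)\le\min(2\Lambda,\,v(q)+\delta).$$

If $|p-q|>2\Phi^{-1}(2\Lambda)$, the two values are determined by disjoint caps. The expected number of such pairs is at most $n^2\delta e^{-2(v_0-1)}=O(1/\Lambda)$.

For the remaining pairs, put $s=\Phi^{-1}(v_0-1)$. Then $|p-q|\ge s$, and the open caps of radius $s$ around $p$ and $q$ contain no other points. The second cap contains a cap of radius $s/3$ disjoint from the first. The expected number of these pairs is therefore at most $Cn\Lambda e^{-(1+c)(v_0-1)}=o(1)$.

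So the two largest values of $v$ differ by at least $\delta$ with high probability. Since $\Phi'\le C\Lambda/\ell$ in the relevant range,

$$\tau_1-\tau_2\ge c\Lambda\epsilon.\tag{12}$$

**Every arc passes near a vertex.** Call a unit vector $\nu$ a *vertex* if $\Pi(\nu)$ consists of $d$ affinely independent points at distance less than $1$ from $\nu$.

Fix a point $o$ on the sphere, and a regular simplex of $d$ points on the sphere at distance $\ell$ from $o$. Let $c_1>0$ be a small constant. With probability at least $c(\epsilon/\ell)^{jd}$, the cap of radius $2\ell$ around $o$ contains exactly $d$ sample points $q_1,\dots,q_d$, one within $c_1\epsilon$ of each point of the simplex.

On this event, let $\nu$ be the unit normal to their affine hull, on the side of $o$. The vectors $(q_i-q_1)/\ell$ form a uniformly well-conditioned basis of $\nu^\perp$. The identity $o\cdot q=1-|o-q|^2/2$ gives $|o\cdot(q_i-q_1)|\le Cc_1\ell\epsilon$. Hence $|\nu-o|\le\epsilon$ if $c_1$ is small. All other sample points are farther from $\nu$, so $\nu$ is a vertex.

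A great-circle arc of length $1/2$ contains the centers of $c/\ell$ disjoint caps of radius $2\ell$. It thus fails to pass within $\epsilon$ of a vertex with probability at most $\exp(-c\ell^{-1}\Lambda^{-C})$. A family of $n^C$ arcs approximates all such arcs to within $\epsilon$. By a union bound, with high probability every arc of length $1/2$ passes within $2\epsilon$ of a vertex.

**A chain to $p_1$.** All sample points have unit norm, so $\Pi(s\nu)=\Pi(\nu)$ for $s>0$. For a vertex $\nu$, the affine hull of $\Pi(\nu)$ is a hyperplane $\{x:x\cdot\nu=c_\nu\}$ with $c_\nu>0$. It meets the ray through every unit vector at an acute angle to $\nu$.

Start at an atom $p\ne p_1$. By Equation (5), a cost of at most $\tau_2^2$ takes us to any point of the line through $p$ and its nearest neighbor. The part of this line inside $B(0,2)$ projects radially onto an arc of length more than $1/2$. Some point of the line therefore lies within $4\epsilon$ of the ray through a vertex $\nu_1$. A further cost of at most $16\epsilon^2$ takes us to any point of the hyperplane of $\nu_1$.

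Every unit vector is within angle $1/3$ of a vertex. We can therefore choose vertices $\nu_1,\dots,\nu_t$, followed by $\nu_{t+1}=p_1$, with all consecutive angles acute. Choose each landing point on the ray of the next vector. By Equation (5), all subsequent moves have zero cost, including the last move from the ray of $p_1$ to $p_1$ itself.

By Equation (12), for large $n$,

$$\theta^2\le\tau_2^2+16\epsilon^2<\tau_2^2+(\tau_1-\tau_2)^2\le\tau_1^2.$$

Theorem 3.2 completes the proof. □

### D.4 THE FIXED-VARIANCE COMPARISON

Let $K=\{0,1,3\}$, and give the surrogate variance $\rho^2$. Equation (6) still holds for $\rho\le1$. Fix a small $\epsilon>0$ and $\alpha<1$, and put

$$I=(-\infty,2-\epsilon],\qquad 4r^2=\frac{(1-3\epsilon)^2}{\log N}.$$

Since $\mu_\rho\le3$, the next $x_k$ lies in $I$ if the surrogate and the noise each contribute an increment below $-(1+\epsilon)/2$. For levels in $[\alpha r,r]$, this has probability at least $\exp(-(1+2\epsilon)^2/4\alpha^2r^2)$. The chain therefore visits $I$ in that window with probability at least $N^{-O(\epsilon+1-\alpha)-o(1)}$.

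On $I$ we have $\mu_\rho\le1+\epsilon$ for small $\rho$. Each later step leaves $I$ with probability at most $C\exp(-(1-2\epsilon)^2/4r^2)=o(1/N)$. Given a visit, $z_N<2$ with probability $1-o(1)$. Letting $\epsilon\downarrow0$ and $\alpha\uparrow1$ gives $\Pr(z_N<2)=N^{-o(1)}$. □
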